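# Publishing Records while Hiding Their Proportions: The Optimal Deletion Rate for Distribution Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution privacy protects global properties of a dataset, such as the proportion of records with a sensitive attribute. Its standard mechanisms add noise to a query whose distribution has been modeled in advance. We ask whether the records themselves can be published, unaltered, if some are deleted first, and how many must go. For $n$ i.i.d. records with $K$ arbitrarily correlated binary attributes, we give a deletion mechanism that hides every proportion to a small resolution $\alpha$ and needs no model of the data. We then prove a matching bound for all deletion mechanisms. With $L=\ln(n\alpha^2)$ and $K\gg L$, the largest number $N$ of publishable records satisfies
$$\ln(n/N)\sim L-\tfrac12\big(\sqrt{2L}-\alpha\sqrt{VK}\big)_+^2,$$
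where $V$ is the least variance of scalar $(\epsilon,\delta)$-differentially private noise. Almost all records can be published if and only if $\alpha^2K\min(K,L)\to0$. The polynomial advantage over uniform subsampling disappears at the threshold $K=2L/(V\alpha^2)$.

## 1 INTRODUCTION

A hospital or census office may be permitted to share individual records and still wish to conceal the precise makeup of the population behind them. Property inference attacks recover such proportions even from models trained on the records (Ateniese et al., 2015; Suri and Evans, 2022).

Chen and Ohrimenko (2023) formalize this concern with distribution privacy and give mechanisms that add noise to a query. These mechanisms need the distribution of the query under each value of the secret. In their experiments it is approximated by a fitted Gaussian, and a new query needs a new fit. They also note that the framework can express several sensitive properties at once.

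A different defense is to delete records. If the remaining records satisfy distribution privacy, so does every statistic or model computed from them. Suri et al. (2023) found undersampling to be effective against attacks on a chosen proportion. To our knowledge, the number of deletions that a formal guarantee requires has not been studied. The question becomes difficult with many attributes, since each deletion affects all of their proportions.

Our main contributions are as follows:

- We propose the Tilted Deletion Mechanism. It protects $K$ proportions for every distribution of i.i.d. records, and runs in $O(nK)$ operations.
- We prove a lower bound on the deletions made by any mechanism, using a multiplicative fingerprinting argument.
- The two bounds determine $\ln(n/N)$ up to a factor $1+o(1)$ when $K\gg\ln(n\alpha^2)$, and up to a constant factor otherwise. They show that correlation between the attributes costs nothing to leading order.

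## 2 PRIVACY FRAMEWORK

### 2.1 Distribution Privacy for Proportions

**Definition 2.1** (Kawamoto and Murakami, 2019). A mechanism $\mathcal M$ satisfies $(\epsilon,\delta)$-distribution privacy with respect to a set $\Psi$ of pairs of dataset distributions if, for all $(\mu,\mu')\in\Psi$ and all events $E$,
$$\Pr_{D\sim\mu}(\mathcal M(D)\in E)\le e^\epsilon\Pr_{D\sim\mu'}(\mathcal M(D)\in E)+\delta .$$

A record $x$ has sensitive attributes $x_1,\dots,x_K\in\{-1,1\}$ and possibly other fields. For a distribution $P$ of records and $z\in\mathbb R^K$, write $\langle z,x\rangle=\sum_j z_jx_j$ and define the *tilt*
$$P_z(dx)=\frac{e^{\langle z,x\rangle}}{M_P(z)}P(dx),\qquad M_P(z)=\mathbb E_Pe^{\langle z,x\rangle}.$$
Passing from $P$ to $P_{te_j}$ changes the log-odds of attribute $j$ by $2t$. It leaves the distribution of a record given $x_j$ unchanged. This is the usual mixture model of property inference (Mahloujifar et al., 2022). Throughout, we take
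$$\Psi=\{(P^n,(P_{te_j})^n):\ P\text{ arbitrary},\ 1\le j\le K,\ |t|\le\alpha\}.$$

**Example 2.1** (Census Data). Suppose the attributes record high income, private sector work, and so on. An attacker may know exactly how high and low earners are distributed. The attacker should still be unable to tell a share $p$ of high earners from a share of about $p\pm2\alpha p(1-p)$. The same is required for each other attribute.

### 2.2 Deletion Mechanisms

**Definition 2.2.** A *deletion mechanism of size $N$* outputs $N$ of its $n$ input records, as a multiset. Let $N^*$ be the largest size of a deletion mechanism that satisfies $(\epsilon,\delta)$-distribution privacy with respect to $\Psi$.

The parameters $\epsilon\ge0$ and $\delta\in(0,1)$ are fixed, and implied constants may depend on them. They enter the answer through a single number.

**Definition 2.3.** A real random variable $W$ is *$\delta$-admissible* if $\Pr(W\in E)\le e^\epsilon\Pr(W+t\in E)+\delta$ for all Borel sets $E$ and all $|t|\le1$. Let $V=V(\delta)$ be the infimum of $\operatorname{Var}W$ over such $W$.

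Laplace noise gives $V\le2/\epsilon^2$; see Geng et al. (2020) for finer bounds.

**Lemma 2.1.** The function $V$ is positive, finite and continuous on $(0,1)$. For each $\eta>0$ there are $\delta_0<\delta$ and a bounded, symmetric, $\delta_0$-admissible $W$ with $\operatorname{Var}W\le(1+\eta)V(\delta)$.

Define
$$L=\ln(n\alpha^2),\qquad s=\alpha\sqrt{VK},\qquad \Lambda(s,L)=L-\tfrac12\big(\sqrt{2L}-s\big)_+^2 .$$
For $s\le\sqrt{2L}$ we have $\Lambda(s,L)=s\sqrt{2L}-s^2/2\ge s\sqrt{2L}/2$.

All limits are along sequences of $(n,K,\alpha)$ with $\alpha\to0$ and $L\to\infty$. The second condition says that sampling error alone does not hide the proportions.

**Theorem 2.1.**

(a) If $K/L\to\infty$, then $\ln(n/N^*)=(1+o(1))\Lambda(s,L)$.

(b) If $K=O(L)$, then $\ln(n/N^*)=\Theta(\alpha K)$.

Sections 3 and 4 give the two halves of the theorem. Proofs not given in the text are in the appendices.

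### 2.3 Relation to Other Work

The mechanisms of Song et al. (2017) and Chen and Ohrimenko (2023), and later refinements (Pierquin et al., 2024; Yang et al., 2026), calibrate additive noise to known query distributions. Lin et al. (2023) hide summary statistics of shared data under a different privacy measure. The closest defenses to ours are the undersampling of Suri et al. (2023) and the sampler of Hu and Pang (2023), which steer proportions to preset values and are evaluated against specific attacks. Bansal et al. (2022) and Miranda-Pascual et al. (2026) study deletion for record-level differential privacy.

We borrow several ideas. Our selection rule is priority sampling (Duffield et al., 2007), and its analysis is related to approximate rejection sampling (Block and Polyanskiy, 2023). Our anchor record is an instance of planting (Achlioptas and Coja-Oghlan, 2008). Counting the data's own randomness toward privacy follows Bhaskar et al. (2011) and Chen and Ohrimenko (2023). The lower bound draws on fingerprinting (Bun et al., 2014; Dwork et al., 2015) and on the martingale reweightings of Chen and Eldan (2022). The form of $\Lambda$ is familiar from the random energy model (Derrida, 1981).

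## 3 TILTED DELETION MECHANISM

A sample from $P_Z$, for a suitably random $Z$, is private. Indeed, changing $P$ to $P_{te_j}$ only changes the total tilt from $Z$ to $Z+te_j$. This is directional noise in the sense of Chen and Ohrimenko, applied to the log-density.

Deletion cannot produce such a sample exactly, because $P_Z$ may ask for more records of some kinds than the dataset contains. This shortfall depends on $P$, so we must control what it reveals.

### 3.1 Mechanism

Let $W$ be bounded and symmetric, let $\nu$ be the law of $\alpha W$, and let $c=\mathbb E\cosh(\alpha W)$.

**Algorithm 1** (records $x^0,\dots,x^{n-1}$, size $N\le n-2$).

1. Set aside $x^0$ as the *anchor*.
2. Draw $Z_1,\dots,Z_K$ independently, with $Z_j\sim c^{-1}e^{zx^0_j}\,\nu(dz)$.
3. For $i\ge1$, give $x^i$ the priority $e^{\langle Z,x^i\rangle}/U_i$, where the $U_i$ are independent and uniform on $(0,1)$.
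4. Output the $N$ records of highest priority, as a multiset.

Selection depends only on the sensitive attributes. Hence the conditional distribution of all other fields given these attributes is preserved.

The anchor deals with correlated attributes. For an unanchored $Z\sim\nu^K$, the normalizer $M_P(Z)$ can be far below its mean, which inflates $dP_Z/dP$. Step 2 weights the law of $Z$ by $M_P(Z)$ and makes this unlikely.

For distributions $P$ and $Q=\rho P$, with $\rho>0$ taking finitely many values, let $b(a)=\int\min(1,a\rho)\,dP$. This function is continuous, and strictly increasing until it reaches $1$. For $b\in(0,1)$, define
$$q_{P,Q,b}=\min(P,aQ)/b,\qquad\text{where }b(a)=b .$$

**Lemma 3.1.** Let $D\sim P^n$. Given $Z$, the output of Algorithm 1 is distributed as $N$ independent draws from $q_{P,P_Z,B}$, where $B\sim\mathrm{Beta}(N+1,n-1-N)$ is independent of $Z$.

*Proof.* Let $\rho=dP_Z/dP$. The algorithm keeps the records with the $N$ smallest keys $U_i/\rho(x^i)$. The keys are i.i.d. with distribution function $b(\cdot)$. If $a$ is the $(N+1)$-th smallest key, then $B=b(a)$ is the corresponding order statistic of $n-1$ uniform variables. Given $a$, the kept records are i.i.d. from $P$ conditioned on the key being below $a$. This law is $\min(1,a\rho)P/b(a)$. ∎

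### 3.2 Using Adversarial Uncertainty

The shortfall need not be eliminated. Sampling noise hides it as long as it involves $o(\alpha^{-2})$ records.

**Lemma 3.2.** Let $\alpha\le1/2$, $e^{-2\alpha}P\le P'\le e^{2\alpha}P$ and $Q=\rho P$. Suppose that $y\in\mathbb R$ and $b\in(0,1)$ satisfy
$$\kappa:=Q(\ln\rho>y)\le\tfrac14,\qquad \ln(1/b)\ge y+4\alpha+\mathbb E_Q(\ln\rho-y)_+ .$$
Then $\mathrm{TV}\big(q_{P,Q,b}^N,\,q_{P',Q,b}^N\big)\le4\alpha\sqrt{N\kappa}$.

This is why Theorem 2.1 involves $\ln(n\alpha^2)$ rather than $\ln n$.

### 3.3 Privacy Guarantee

**Theorem 3.1.** Fix a bounded, symmetric, $\delta_0$-admissible $W$ with $\delta_0<\delta$, and fix $\eta\in(0,1)$. Let $\sigma=\alpha\sqrt{K\operatorname{Var}W}$. Suppose that either

(a) $K/L\to\infty$, $\sigma\le\sqrt{2L}$ and $\ell:=\Lambda(\sigma,L)+2\eta\sigma\sqrt{2L}\le L$; or

(b) $\ell:=(2\|W\|_\infty+5)\alpha K=o(L)$.

Then Algorithm 1 with $N=\lfloor ne^{-\ell}\rfloor$ eventually satisfies $(\epsilon,\delta)$-distribution privacy with respect to $\Psi$.

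## 4 LOWER BOUND

The following bound uses only distributions with independent, nearly balanced attributes.

**Theorem 4.1.** Fix $\eta\in(0,1)$. Suppose that $H\to\infty$, $H/K\to0$, $H\le(1-\eta)L$ and $s\le\sqrt{2H}$. Then
$$\ln(n/N^*)\ge(1-o(1))\Lambda(s,H).$$

We outline the proof, which is given in Appendix B. Draw the attribute means at random. Privacy forces them to retain a total variance of about $s^2$ after the output is seen.

We reveal the means one at a time and use each prediction error to update a test function $\varphi\ge0$ with population mean $1$. The test comes from a small family, so its sum over the input is at most about $n$. Its average over the output is therefore at most about $n/N$.

A parallel reweighting of the output records shows that this average is at least about $e^{\Lambda(s,H)}$ in expectation. Comparing the two estimates gives the theorem.

The bound also applies to mechanisms of variable size that keep at least $N$ records with probability $1-o(1)$, uniformly in $P$. Trim the output to $N$ random records, and replace it by any $N$ input records when it is too small. This increases $\delta$ by $o(1)$, and $V$ is continuous.

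## 5 PRIVACY-UTILITY TRADEOFFS

The natural baseline is uniform subsampling. For $\alpha\le1/2$, the record distributions of a pair in $\Psi$ have $\chi^2$-divergence at most $16\alpha^2$. By Pinsker's inequality, a subsample of $\lfloor\delta^2/(8\alpha^2)\rfloor$ records is private for every $K$. Thus
$$\ln(n/N^*)\le L+O(1).\tag{1}$$

With $K_c=2L/(V\alpha^2)$, Theorem 2.1 gives the following regimes.

| Number of attributes | Publishable records $N^*$ |
|---|---|
| $K=O(L)$ | $n\exp(-\Theta(\alpha K))$ |
| $L\ll K\ll K_c$ | $n\exp\big(-(1+o(1))\,\alpha\sqrt{2VKL}\big)$ |
| $K=\Theta(K_c)$, $K\le K_c$ | $\alpha^{-2}(n\alpha^2)^{(1-\sqrt{K/K_c})^2+o(1)}$ |
| $K\ge K_c$ | $\alpha^{-2}(n\alpha^2)^{o(1)}$ |

In particular, $N^*/n\to1$ if and only if $\alpha^2K\min(K,L)\to0$. In the second regime, a larger dataset must lose a larger *fraction* of its records at the same $K$ and $\alpha$.

**Example.** Let $\alpha=n^{-1/4}$. Uniform subsampling keeps order $\sqrt n$ records. Algorithm 1 keeps $(1-o(1))n$ records while protecting any $K=o(\sqrt n/\ln n)$ attributes. The threshold is $K_c=\sqrt n\ln n/V$. At $K=K_c/4$, the optimum is $n^{5/8+o(1)}$.

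The assumption $\delta>0$ is essential, even for one attribute.

**Theorem 5.1.** If $\delta=0$, then $\min(n,\lfloor\epsilon/2\alpha\rfloor)\le N^*\le\epsilon/\alpha$.

*Proof.* Each record has likelihood ratio at most $e^{2\alpha}$, so uniform subsampling gives the first inequality.

For the second, let $P$ be uniform on $\{-1,1\}^K$. For one of the two signs, say $-1$, the event that at least $N/2$ output records have $x_1=-1$ has probability at least $1/2$. Under $P_{k\alpha e_1}$, this event has probability at least $e^{-k\epsilon}/2$ by privacy. It has probability at most $2^ne^{-k\alpha N}$, because the input must contain those records. Letting $k\to\infty$ gives $\alpha N\le\epsilon$. ∎

## 6 CONCLUDING REMARKS

We determined how many records must be deleted so that the rest can be published without revealing the proportions of $K$ attributes. One mechanism attains the optimal rate for all i.i.d. data, with no fitted model.

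Our results are asymptotic for fixed $(\epsilon,\delta)$, and we have not evaluated them on real datasets. They assume that the curator observes the sensitive attributes. Open questions include the sharp constant when $K=O(L)$, and the gain from allowing records to be edited as well as deleted.

## References

- Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *FOCS*.
- Ateniese, G. et al. (2015). Hacking smart machines with smarter ones. *Int. J. Security and Networks*.
- Bansal, A., Chunduru, R., Data, D. and Prabhakaran, M. (2022). Flexible accuracy for differential privacy. arXiv:2110.09580.
- Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S. and Thakurta, A. (2011). Noiseless database privacy. *ASIACRYPT*.
- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
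- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Chen, M. and Ohrimenko, O. (2023). Protecting global properties of datasets with distribution privacy mechanisms. *AISTATS*. arXiv:2207.08367.
- Chen, Y. and Eldan, R. (2022). Localization schemes. *FOCS*.
- Derrida, B. (1981). Random-energy model. *Phys. Rev. B*.
- Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM*.
- Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.
- Geng, Q., Ding, W., Guo, R. and Kumar, S. (2020). Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*.
- Hu, H. and Pang, J. (2023). PriSampler: Mitigating property inference of diffusion models. arXiv:2306.05208.
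- Kawamoto, Y. and Murakami, T. (2019). Local obfuscation mechanisms for hiding probability distributions. *ESORICS*.
- Lin, Z., Wang, S., Sekar, V. and Fanti, G. (2023). Summary statistic privacy in data sharing. arXiv:2303.02014.
- Mahloujifar, S., Ghosh, E. and Chase, M. (2022). Property inference from poisoning. *IEEE S&P*.
- Miranda-Pascual, À., Parra-Arnau, J. and Strufe, T. (2026). The adverse effects of omitting records in differential privacy. arXiv:2601.05180.
- Pierquin, C., Bellet, A., Tommasi, M. and Boussard, M. (2024). Rényi Pufferfish privacy. *ICML*. arXiv:2312.13985.
- Song, S., Wang, Y. and Chaudhuri, K. (2017). Pufferfish privacy mechanisms for correlated data. *SIGMOD*.
- Suri, A. and Evans, D. (2022). Formalizing and estimating distribution inference risks. arXiv:2109.06024.
- Suri, A., Lu, Y., Chen, Y. and Evans, D. (2023). Dissecting distribution inference. arXiv:2212.07591.
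- Yang, W. et al. (2026). Noise reduction for Pufferfish privacy. arXiv:2601.06385.

## A PROOFS FOR THE MECHANISM

### A.1 Proof of Lemma 3.2

Write $q=\min(P,aQ)/b$ and $q'=\min(P',a'Q)/b$. Let $a_0=e^{-y-4\alpha}$. By Jensen's inequality,
$$b(a_0)=a_0\,\mathbb E_Qe^{-(\ln(a_0\rho))_+}\ge a_0\,e^{-\mathbb E_Q(\ln\rho-y)_+}\ge b .$$
Hence $a\le a_0$.

Let $R=\{\ln\rho\le y\}$. For every $\tilde a\le ae^{2\alpha}$, we have on $R$
$$\tilde aQ\le e^{-2\alpha}P\le\min(P,P').$$
Since $b\le a$, it follows that $q(R)=aQ(R)/b\ge1-\kappa\ge3/4$.

Consider the measure $\min(P',\tilde aQ)/b$.

- At $\tilde a=ae^{2\alpha}$, its mass is at least $e^{2\alpha}q(R)+e^{-2\alpha}q(R^c)\ge1$.
- At $\tilde a=ae^{-2\alpha}$, its mass is at most $e^{-2\alpha}q(R)+e^{2\alpha}q(R^c)\le1$, because $q(R^c)\le1/(1+e^{2\alpha})$.

Thus $|\ln(a'/a)|\le2\alpha$. So $dq'/dq$ lies in $[e^{-2\alpha},e^{2\alpha}]$ and is constant on $R$.

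In particular, $|dq'/dq-1|\le4\alpha$ everywhere. Both measures have mass one, so the deviation on $R$ is at most $4\alpha\,q(R^c)/q(R)$. Therefore
$$\chi^2(q'\|q)\le16\alpha^2\Big(q(R^c)+\frac{q(R^c)^2}{q(R)}\Big)\le32\alpha^2\kappa .$$
Pinsker's inequality gives $\mathrm{TV}(q^N,q'^N)\le\sqrt{N\chi^2/2}\le4\alpha\sqrt{N\kappa}$. ∎

### A.2 Proof of Theorem 3.1

Fix $P$ and $P'=P_{te_j}$ with $|t|\le\alpha$. All estimates below are uniform in $P$, $j$ and $t$. In both cases $ne^{-\ell}\ge\alpha^{-2}$ and $\ell\ge\alpha$ eventually. Since $n\alpha\to\infty$, we also have $N\le n-2$.

**Privacy of the tilt.** Let $Z$ and $Z'$ be the tilts drawn under $P$ and $P'$. The two anchors can be coupled to agree with probability $1-O(\alpha)$. Given a common anchor, $Z$ and $Z'$ have the same product law, and its $j$-th factor is within $O(\alpha)$ of $\nu$ in total variation. Admissibility of $W$ then gives
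$$\Pr(Z\in E)\le e^\epsilon\Pr(Z'+te_j\in E)+\delta_0+O(\alpha).\tag{2}$$

Since $P'_{Z'}=P_{Z'+te_j}$, Lemma 3.1 shows that the output under $P'$ is obtained by applying the kernel $z\mapsto\mathbb E_B\,q_{P',P_z,B}^N$ to $Z'+te_j$. By (2) and post-processing, it suffices to prove
$$\mathbb E\,\mathrm{TV}\big(q_{P,P_Z,B}^N,\,q_{P',P_Z,B}^N\big)\to0.\tag{3}$$

We apply Lemma 3.2 with $Q=P_Z$ and $b=B$. The variable $B$ has mean $(N+1)/n$ and relative standard deviation at most $N^{-1/2}$. By Chebyshev's inequality,
$$\Pr\big(\ln(1/B)\ge\ell-r\big)\to1\quad\text{whenever }r\sqrt N\to\infty.\tag{4}$$

**Case (b).** Here $\ln\rho\le y:=2\|W\|_\infty\alpha K$ always, so $\kappa=0$. Also $N\alpha^2\to\infty$. Taking $r=\alpha$ in (4) gives $\ln(1/B)\ge y+4\alpha$ with probability $1-o(1)$. This proves (3).

**Case (a).** The pair $(x^0,Z)$ has law $c^{-K}e^{\langle z,x\rangle}P(dx)\,\nu^K(dz)$. Thus $Z$ has density $w=c^{-K}M_P$ with respect to $\nu^K$, and the anchor has law $Q=P_Z$ given $Z$. Moreover,
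$$\ln\rho(x^0)=T-\ln w(Z),\qquad T=\sum_{i=1}^K\big(Z_ix_i^0-\ln c\big).\tag{5}$$
By symmetry of $\nu$, the variables $Z_ix^0_i$ are i.i.d. with law $c^{-1}e^z\nu(dz)$, whatever $P$ is.

Let $k(\lambda)=\ln\mathbb Ee^{\lambda\alpha W}$. For $|\lambda|\alpha\le1$, symmetry gives $k(\lambda)=\lambda^2\alpha^2\operatorname{Var}W/2+O(\lambda^4\alpha^4)$. Hence, for $\lambda\ge0$ with $(1+\lambda)\alpha\le1$,
$$\ln\mathbb Ee^{\lambda T}=K\big[k(1+\lambda)-(1+\lambda)k(1)\big]=\tfrac12\sigma^2\lambda(1+\lambda)+O\big(K(1+\lambda)^4\alpha^4\big).$$
Similarly, $\mathbb ET=K[k'(1)-k(1)]=\sigma^2/2+O(\sigma^2\alpha^2)$ and $\operatorname{Var}T=O(\sigma^2)$.

Set
$$d=\eta\sigma\sqrt{2L},\qquad u=(1+\eta)\sqrt{2L}-\sigma,\qquad y_0=\sigma^2/2+u\sigma .$$
Then $y_0=(1+\eta)^2L-u^2/2$ and $\ell=y_0+d$. We need three estimates.

1. At $\lambda=u/\sigma$, we have $(1+\lambda)\alpha=O(\sqrt{L/K})$, and the error term above is $O(L^2/K)=o(L)$. Chernoff's bound gives $\Pr(T>y_0)\le e^{-u^2/2+o(L)}$.
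2. The mean and variance of $T$ give $\mathbb E(T-y_0)_+=O(\sigma+\sigma^2\alpha^2)=o(d)$.
3. Given the anchor, the relative entropy of $Z$ with respect to $\nu^K$ equals $\mathbb ET$. Using $-w\ln w\le1-w$, convexity of total variation and Pinsker's inequality,
$$\mathbb E(-\ln w(Z))_+\le\int(1-w)_+\,d\nu^K\le\sqrt{\mathbb ET/2}=O(\sigma)=o(d).$$

By Markov's inequality, with probability $1-o(1)$ the tilt $Z$ satisfies
$$\Pr(T>y_0\mid Z)\le e^{-u^2/2+o(L)},\qquad\mathbb E[(T-y_0)_+\mid Z]\le d/4,\qquad-\ln w(Z)\le d/4 .$$

Take $y=y_0+d/4$. For such $Z$, (5) gives $\kappa\le e^{-u^2/2+o(L)}$ and $\mathbb E_Q(\ln\rho-y)_+\le d/4$. Here $\kappa\to0$, because $u\ge\eta\sqrt{2L}$.

Since $\alpha=o(d)$, (4) gives $\ln(1/B)\ge y_0+3d/4\ge y+4\alpha+d/4$ with probability $1-o(1)$. So Lemma 3.2 applies, and
$$N\alpha^2\kappa\le e^{L-y_0-u^2/2+o(L)}=e^{L-(1+\eta)^2L+o(L)}\to0 .$$
This proves (3). ∎

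## B PROOF OF THE LOWER BOUND

We prove Theorem 4.1. Fix a private deletion mechanism of size $N$, and put
$$\ell=\ln(n/N),\qquad\beta=\sqrt{2H}/s\ge1,\qquad\Lambda=\Lambda(s,H)=(\beta-\tfrac12)s^2 .$$
We may assume $\ell\le\Lambda$.

Let $A\to\infty$ so slowly that every fixed power of $A$ is both $o(H)$ and $o(K/H)$. Since $\beta\alpha=\sqrt{2H/(VK)}$, we have $A^k\beta\alpha\to0$ for each fixed $k$. All $o(\cdot)$ terms below are deterministic and uniform in $j$.

Draw $\theta$ uniformly from $[-A\alpha,A\alpha]^K$. Let $P^\theta$ be the product distribution on $\{-1,1\}^K$ with means $m_j=\tanh\theta_j$. Note that $(P^\theta)_{te_j}=P^{\theta+te_j}$. Draw $D\sim(P^\theta)^n$, and let $S\subseteq D$ be the output.

### B.1 Privacy Leaves Variance

Let $\hat\theta_j=\mathbb E[\theta_j\mid S,\theta_{<j}]$. Write $\Pr_r$ for probability given $\theta_j=r\alpha$. The law of $\hat\theta_j$ under $\Pr_r$ satisfies the $(\epsilon,\delta)$ inequality for changes of $r$ of size at most one.

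Put $Y=(\hat\theta_j-\theta_j)/\alpha$. For $|t|\le1$, compare $r$ with $r+t$ whenever both lie in $[-A,A]$. This gives
$$\Pr(Y\in E)=\frac1{2A}\int_{-A}^A\Pr\nolimits_r(\hat\theta_j/\alpha-r\in E)\,dr\le e^\epsilon\Pr(Y+t\in E)+\delta+\frac1{2A}.$$
So $Y$ is $(\delta+1/2A)$-admissible, and Lemma 2.1 gives $\mathbb EY^2\ge V-o(1)$.

The derivative of $\tanh$ is $1-o(1)$ on $[-A\alpha,A\alpha]$. Hence $v_j^0=\operatorname{Var}(m_j\mid S,\theta_{<j})$ satisfies $\mathbb Ev^0_j\ge(1-o(1))V\alpha^2$. The sum $R^0=\sum_jv_j^0$ therefore has mean at least $(1-o(1))s^2$, and it lies in $[0,A^2s^2/V]$.

We condition on this sum being large. The event $\mathcal E=\{R^0\ge\mathbb ER^0-s^2/A\}$ has probability at least $V/A^3$. Write $\Pr^*$ and $\mathbb E^*$ for probability and expectation given $\mathcal E$, and let
$$v_j=\operatorname{Var}^*(m_j\mid S,\theta_{<j}).$$

By the chain rule, the expected relative entropies between the conditional laws of $\theta_j$ under $\Pr^*$ and under $\Pr$ sum to at most $\ln(1/\Pr(\mathcal E))=O(\ln A)$. Two laws on $[-A\alpha,A\alpha]$ have variances differing by at most $5A^2\alpha^2$ times their total variation distance. Pinsker's inequality and Cauchy–Schwarz now give
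$$\mathbb E^*\sum_j|v_j-v_j^0|=O\big(A^2\alpha^2\sqrt{K\ln A}\big)=o(s^2).$$

Call step $j$ *idle* if $v_1+\dots+v_j>s^2$. Let $R$ be the sum of $v_j$ over the steps that are not idle. Each $v_j$ is at most $A^2\alpha^2=o(s^2)$, so
$$R\le s^2,\qquad\mathbb E^*R\ge(1-o(1))s^2.\tag{6}$$

### B.2 The Test and the Weights

Using independent coins, round $m_j-\mathbb E^*[m_j\mid S,\theta_{<j}]$ without bias to an adjacent point $\zeta_j$ of the grid $(\alpha/A)\mathbb Z$. Let $\mathcal F_j$ be generated by $S$, $\theta_{\le j}$ and the first $j$ coins. Then $|\zeta_j|\le3A\alpha$, and conditionally on $\mathcal F_{j-1}$,
$$\mathbb E^*\zeta_j=0,\qquad\mathbb E^*\zeta_jm_j=v_j,\qquad\mathbb E^*\zeta_j^2\le v_j+\alpha^2/A^2.\tag{7}$$

Put $\tau=e^{(1+\eta)H}$ and $\gamma=(A\beta)^{-1/2}$. By the choice of $A$,
$$\gamma=o(1),\qquad|m_j|=o(\gamma),\qquad\beta v_j=o(\gamma^2).$$

We construct functions $\varphi_j$ on $\{-1,1\}^K$ and weights $G_j$ on the $N$ records of $S$, starting from $\varphi_0=1$ and $G_0=1/N$. At step $j$, call $x$ *live* if $\varphi_{j-1}(x)\le\tau$. Let $\bar x_j$ be the $G_{j-1}$-weighted mean of $x_j$ over the live records of $S$, or $0$ if there are none. Define factors as follows.

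| Type of step | $f_j(x)$ | $g_j(x)$ |
|---|---|---|
| idle | $1$ | $1$ |
| *biased*: not idle, $\lvert\bar x_j\rvert>\gamma$ | $1+\frac\gamma4\operatorname{sign}(\bar x_j)(x_j-m_j)$ | $1$ |
| *ordinary*: otherwise | $1-\beta\zeta_j(x_j-m_j)$ | $1-(\beta-1)\zeta_j(x_j-\bar x_j)$ |

For live $x$, set $\varphi_j=\varphi_{j-1}f_j$ and $G_j=G_{j-1}g_j$. For other $x$, change nothing.

The type of step $j$, the live set and $\bar x_j$ are $\mathcal F_{j-1}$-measurable, and all factors are $1+o(1)$. The construction has three further properties.

1. Each $G_j$ is a probability vector, by the definition of $\bar x_j$. Each of its entries is a martingale under $\Pr^*$, by (7).
2. We have $0<\varphi_K\le2\tau$ and $\int\varphi_K\,dP^\theta=1$. Indeed, for fixed factors, liveness at step $j$ depends only on $x_{<j}$, and $f_j$ has mean one under $P^\theta$.
3. Given $\theta$, each $f_j$ has at most $6A^2+3$ possible forms. So $\varphi_K$ lies in a family $\Phi_\theta$ of at most $(6A^2+3)^K$ functions. This family depends only on $\theta$ and contains the constant $1$. All of its members satisfy property 2.

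Finally, draw a record $X$ from $S$ according to $G_K$. By property 1, $X$ has law $G_j$ given $\mathcal F_j$. Define
$$\psi=\ln\frac{\varphi_K(X)}{NG_K(X)}.$$
We bound $\psi$ from above and from below.

### B.3 Upper Bound on $\psi$

Let
$$\Gamma=\max_{\varphi\in\Phi_\theta}\Big(\frac1n\sum_{x\in D}\varphi(x)-1\Big)\ge0 .$$
Under the original law, $D$ is i.i.d. given $\theta$. Each $\varphi\in\Phi_\theta$ has range in $[0,2\tau]$, mean one and variance at most $2\tau$. Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2) therefore gives
$$\mathbb E\Gamma=O\big(\sqrt\xi+\xi\big),\qquad\text{where }\xi=\frac{\tau K\ln A}{n}\le\frac{s^2\ln A}{V}\,e^{-\eta^2L}.$$

Eventually $A\le L$, and $s^2\le2L$. Hence $\mathbb E^*\Gamma\le(A^3/V)\,\mathbb E\Gamma=o(\min(s,1))$. Since $S\subseteq D$,
$$\mathbb E^*e^\psi=\mathbb E^*\frac1N\sum_{x\in S}\varphi_K(x)\le e^\ell(1+\mathbb E^*\Gamma)\le e^{\ell+o(\min(s,1))}.\tag{8}$$

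### B.4 The Record $X$ Stays Live

Let $u=(\beta-1)s$, so that $u^2/2+\Lambda=H$. Let $r=\eta/4$.

In an ordinary step, $|x_j-\bar x_j|\le1+\gamma$. Taylor's theorem and (7) give, for each record $x$,
$$\mathbb E^*\big[g_j(x)^{1+r}\mid\mathcal F_{j-1}\big]\le\exp\Big((1+o(1))\tfrac{r(1+r)}2(\beta-1)^2\big(v_j+\alpha^2/A^2\big)\Big).$$
The sum of $v_j+\alpha^2/A^2$ over ordinary steps is always at most $(1+o(1))s^2$. Dividing $(NG_j(x))^{1+r}$ by the product of these bounds over the ordinary steps so far gives a supermartingale. Hence
$$\mathbb E^*(NG_K(X))^r=\mathbb E^*\frac1N\sum_{x\in S}(NG_K(x))^{1+r}\le e^{r(1+r)u^2/2+o(H)}.$$
By Markov's inequality and $u^2/2\le H$,
$$\Pr\nolimits^*\big(\ln(NG_K(X))>u^2/2+\eta H/2\big)\le e^{-\eta^2H/16+o(H)}\to0 .$$

By (8) and $\ell\le\Lambda$, we also have $\Pr^*(\psi>\Lambda+\eta H/2)\to0$. Outside these two events, $\ln\varphi_K(X)\le(1+\eta)H=\ln\tau$. A value above $\tau$ is never changed again, so
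$$\Pr\nolimits^*(X\text{ is live at every step})\to1.\tag{9}$$

### B.5 Lower Bound on $\psi$

Write $\langle\cdot\rangle$ for the average over a sign $x_j\in\{-1,1\}$ of mean $\bar x_j$. Set
$$J_j=\mathbb E^*\big[\langle g_j\ln(f_j/g_j)\rangle\mid\mathcal F_{j-1}\big].$$

The variable $\psi$ is the sum of $\ln(f_j(X)/g_j(X))$ over the steps at which $X$ is live. Let $p_j$ be the $G_{j-1}$-mass of the live records. Given $\mathcal F_j$, the record $X$ has law $G_j$, so the $j$-th term has conditional mean $p_j\langle g_j\ln(f_j/g_j)\rangle$. Also $p_j=\Pr^*(X\text{ live at step }j\mid\mathcal F_{j-1})$. Therefore
$$\mathbb E^*\psi=\mathbb E^*\sum_j\mathbf 1\{X\text{ live at step }j\}\,J_j.\tag{10}$$

For positive $f$ and $g$, we use the inequality
$$g\ln(f/g)\ge(f-g)-\frac{(f-g)^2}{2\min(f,g)}.$$
It follows from $\ln y\ge(y-1)-(y-1)^2/2$ for $y\ge1$, and $\ln y\ge(y-1/y)/2$ for $y\le1$.

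*Ordinary steps.* Here $f_j-g_j=-\zeta_j(x_j-\bar x_j)+\beta\zeta_j(m_j-\bar x_j)$ and $|m_j-\bar x_j|\le2\gamma$. Hence
$$\langle f_j-g_j\rangle=\beta\zeta_j(m_j-\bar x_j),\qquad\langle(f_j-g_j)^2\rangle\le\zeta_j^2(1+4\beta/A).$$
By (7) and $\beta\ge1$,
$$J_j\ge\beta v_j-\tfrac{1+o(1)}2\Big(1+\frac{4\beta}A\Big)\Big(v_j+\frac{\alpha^2}{A^2}\Big)\ge(1-o(1))(\beta-\tfrac12)v_j-o(\beta\alpha^2).\tag{11}$$

*Biased steps.* Here $\langle f_j-g_j\rangle\ge(1-o(1))\gamma^2/4$ and $\langle(f_j-g_j)^2\rangle\le(1+o(1))\gamma^2/16$. So eventually $J_j\ge\gamma^2/5\ge\beta v_j$, and the final bound in (11) holds again.

*Idle steps.* Here $J_j=0$.

Summing in (10), and using (6), (9) and $K\alpha^2=s^2/V$, we obtain
$$\mathbb E^*\psi\ge(1-o(1))(\beta-\tfrac12)\,\mathbb E^*\big[R\,\mathbf 1\{X\text{ always live}\}\big]-o(\beta s^2)\ge(1-o(1))\Lambda .$$
Jensen's inequality and (8) give $\mathbb E^*\psi\le\ell+o(s)$. Since $s=o(\Lambda)$, it follows that $\ell\ge(1-o(1))\Lambda$. ∎

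## C ADDITIONAL PROOFS

### C.1 Proof of Lemma 2.1

The uniform law on an interval of length $1/\delta$ is $\delta$-admissible, so $V<\infty$.

For any admissible $W$ of finite variance, take $t=1$ and let $E$ be the open unit interval centered at $\mathbb EW$. Chebyshev's inequality gives $1-\delta\le4(1+e^\epsilon)\operatorname{Var}W$. So $V>0$.

Mixing centered noises shows that $V$ is convex on $(0,1)$, and hence continuous.

For the last claim, choose a nearly optimal centered noise for a parameter slightly below $\delta$. Multiply it by an independent random sign, and then replace $W$ by $W\mathbf 1\{|W|\le C\}$. These operations do not increase the variance. They increase the parameter by at most $(1+e^\epsilon)\Pr(|W|>C)$, which is small for large $C$. ∎

### C.2 Proof of Theorem 2.1

The function $\Lambda(s,L)$ is concave and nondecreasing in $s$, vanishes at $s=0$, and satisfies $\Lambda(\lambda s,\lambda^2L)=\lambda^2\Lambda(s,L)$. We pass to subsequences when splitting into cases.

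**Part (a), upper bound.** Fix $\eta\in(0,1)$ and take $W$ from Lemma 2.1. Then $\sigma\le(1+\eta)s$, so $\Lambda(\sigma,L)\le(1+\eta)\Lambda(s,L)$.

If $\sigma>\sqrt{2L}$, then $\Lambda(\sigma,L)=L$ and we use (1). Otherwise, the quantity $\ell$ in Theorem 3.1(a) is at most $(1+4\eta)\Lambda(\sigma,L)$. We use (1) if $\ell>L$ and Theorem 3.1 if $\ell\le L$. Rounding $N$ down costs $O(\alpha^2)=o(\ell)$. In all cases,
$$\ln(n/N^*)\le(1+4\eta)(1+\eta)(1+o(1))\Lambda(s,L).$$
Let $\eta\to0$.

**Part (a), lower bound.** Take $H=(1-\eta)L$. If $s\le\sqrt{2H}$, apply Theorem 4.1 directly.

Otherwise, fix all but $K'=\lfloor2H/(V\alpha^2)\rfloor$ attributes to constants. This turns a private mechanism for $K$ attributes into one for $K'$ attributes. Since $\alpha\to0$, we have $H/K'\to0$, and Theorem 4.1 gives $\ln(n/N^*)\ge(1-o(1))H$.

In both cases,
$$\ln(n/N^*)\ge(1-o(1))\Lambda(s,H)\ge(1-\eta-o(1))\Lambda(s,L).$$
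Let $\eta\to0$.

**Part (b).** Since $\alpha K=o(L)$, Theorem 3.1(b) gives the upper bound. For the lower bound, suppose that $\ell=\ln(n/N^*)=o(\alpha K)$ along a subsequence.

Suppose first that $K\to\infty$. Choose $H\to\infty$ with $H/K\to0$ so slowly that $\alpha+\ell/(\alpha K)=o(\sqrt{H/K})$. Then $H=o(L)$ and $s=o(\sqrt H)$. Theorem 4.1 gives $\ell\ge(1-o(1))\alpha\sqrt{2VKH}$, which contradicts the choice of $H$.

Suppose instead that $K$ is bounded, so that $\ell=o(\alpha)$. Then $\frac1n\sum_{x\in S}x_1$ differs from $\frac1n\sum_{x\in D}x_1$ by at most $1-N/n=o(\alpha)$. The latter average has standard deviation at most $n^{-1/2}=o(\alpha)$. The output therefore distinguishes the uniform $P$ from $P_{\alpha e_1}$ with error tending to zero. This contradicts $\delta<1$. ∎
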